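# RIPPLE CANNOT ALWAYS COME TO REST: A SPECTRAL OBSTRUCTION FOR STOP-GRADIENT FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

RIPPLE is a factor model for single-cell counts that pulls each cell toward the mean of its graph neighbors, with the gradient stopped through that mean. Its consistency theory allows any graph, but concerns an objective that training does not ascend. We ask whether the field that training does follow has a consistent stationary point at all. It need not. Such a point forces the spectrum of one explicit matrix, built from the graph and the true signal, close to the nonnegative half-line. Every graph with non-vanishing circulation violates this condition for some well-specified truth, at any positive penalty weight. RIPPLE's own cross-batch graph fails at the default weight on data with two batches and two disjoint gene programs, where 5% larger effects in the smaller batch are enough. In our examples, exact refitting against frozen neighbor means estimates the signal consistently in every round. Meanwhile the embedding grows geometrically, or the two gene programs turn into each other forever. Removing the stop-gradient restores a consistent stationary point.

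## 1 Introduction

RIPPLE (Anonymous, 2026), cited below as [R], fits a negative binomial (NB) factor model by mean-field variational Bayes and reads each loading vector as a gene program. A penalty draws each cell's scores toward the mean of its neighbors. Since the gradient is stopped through that mean, training does not follow the gradient of the penalized objective. [R] notes this and assumes that the trained point scores at least as well as a configuration built from the truth (its Assumption 4(i)). Consistency then follows for every graph.

We ask whether such a point exists: *does the training field have a stationary point that fits the data?* One would expect so. With $n$ cells and $p$ genes, the likelihood has $np$ terms and the penalty has $n$, so the penalty barely moves the fitted signal. However, the likelihood is blind to a change of basis of the factors. In those directions the penalty competes only with the prior and the variational entropy, and a directed graph can push in a way they cannot balance.

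Earlier work points in both directions. In *self-supervised and generative learning*, stop-gradient fields are not gradients but often behave well. Ponce et al. (2026) obtain generically stable equilibria in a linear model, and Shen et al. (2026) identify the truth as the unique stationary point of several flow-map objectives. In *temporal-difference learning*, non-real eigenvalues make specially designed approximators diverge (Tsitsiklis & Van Roy, 1997; Brandfonbrener & Bruna, 2020). The closest result is that of Le Lan et al. (2023), who show that critical factorized representations span real invariant subspaces and exhibit a three-state chain whose learned subspace rotates. There the stop-gradient term is the whole loss, and the rank is too small to fit the target. In *physics*, Fruchart et al. (2021) explain how non-reciprocal couplings drive motion along a symmetry, which is the mechanism behind our rotating example.

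We show that stationarity can be incompatible with consistency in a correctly specified model of sufficient rank, under a penalty that is negligible for signal estimation. Section 3 gives a necessary condition for a consistent stationary point. Section 4 violates it with RIPPLE's own data-built graph and describes what refitting does instead. The proofs differentiate along symmetries, as in Kunin et al. (2021), and compare variational bounds across factor bases, as in Luttinen & Ilin (2010). That a diagonal posterior prefers some bases to others is known (Rolínek et al., 2019). We bound how much force that preference can resist.

### 1.1 Notation

For a score matrix $m$ and a loading matrix $a$, $m_\ell$ is column $\ell$ and $a_\ell$ is row $\ell$. The projections $P_X^\perp$ and $P_V^\perp$ remove the column spans of the designs $X$ and $V$, and $m^\perp=P_X^\perp m$, $a^\perp=aP_V^\perp$. Unmarked norms are Euclidean or Frobenius. $J$ is the counterclockwise quarter-turn of the plane, and $G(\kappa)=(\kappa-1)/(2\sqrt\kappa)$.

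## 2 The trained model

**Model.** The counts $Y_{ij}$ are independent NB variables with mean $\mu_{ij}=e^{\eta^0_{ij}}$ and dispersion $e^{\xi^0_j}$, where
$$\eta^0=X\beta^0+\gamma^0V^\top+W^0\alpha^0 .$$
Offsets are absorbed into $\gamma^0$. The designs are deterministic, have bounded entries and a fixed number of columns, and span the constant vector. The eigenvalues of $X^\top X/n$ and $V^\top V/p$ are bounded below. The identifiable signal is $M^{0\perp}=P_X^\perp\eta^0P_V^\perp$. Cells outnumber genes: $p\asymp n^\chi$ with $0<\chi<1$.

**Objective.** The variational law $q$ has independent coordinates $W_{i\ell}\sim\mathcal N(m_{i\ell},s_{i\ell}^2)$ and $\alpha_{\ell j}\sim\mathcal N(a_{\ell j},\tau_{\ell j}^2)$ for $\ell\le L$, Gaussian $\beta$ with mean $b$, and Gaussian $\xi$. The scales $\lambda$ and coefficients $\gamma$ are point estimates. Write $\phi$ for all these parameters, $\bar\eta=Xb+\gamma V^\top+ma$ for the mean predictor, and $f$ for the NB log-likelihood. The evidence lower bound is
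$$\mathcal E(\phi)=\sum_{i,j}\mathbb E_qf(Y_{ij};\eta_{ij},\xi_j)-\mathrm{KL}_W-\mathrm{KL}_\alpha-\mathrm{KL}_\beta-\mathrm{KL}_\xi-\sum_\ell\log(1+\lambda_\ell^2).$$
The priors are $\mathcal N(0,1)$ for $W_{i\ell}$, $\mathcal N(0,\lambda_\ell^2)$ for $\alpha_{\ell j}$, and fixed Gaussians for $\beta$ (centered) and $\xi$.

We use the feasible set $\Phi$ of [R, §E.1]. It imposes entrywise *mean boxes* on $m,a,b,\gamma$, a box on the means of $\xi$, and $|\bar\eta_{ij}|\le C_\eta$. All boxes are fixed and contain the truth. Variances and scales have no positive lower bound. Their caps are at least $1$, except for a cap of $1/16$ on the variances of $\xi$. A loading row may collapse to zero.

**Rest points.** Let $A$ be the row-stochastic neighbor matrix, and for a target $Z$ put
$$\mathcal L(\phi;Z)=\mathcal E(\phi)-\lambda_g\|m-Z\|^2 .$$
Training differentiates in $\phi$ and then sets $Z=Am$. The prior and penalty together exert the force $-Bm$, where
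$$B=I+2\lambda_g(I-A).$$
Call $\phi\in\Phi$ *critical for $Z$* if $\mathcal L(\cdot\,;Z)$ has nonpositive right derivative along every smooth curve in $\Phi$ that starts at $\phi$ and keeps collapsed rows collapsed. A *rest point* is critical for its own target $Am$ and lies strictly inside the mean boxes. Training has no mean boxes, and ours may be arbitrarily large constants.

**Accuracy.** With $c_i=\sum_kA_{ki}$, put
$$\operatorname{err}(\phi)=\frac1{np}\sum_i(1+c_i)\|\bar\eta_{i\cdot}-\eta^0_{i\cdot}\|^2+\frac1p\sum_j\mathbb E_q(\xi_j-\xi_j^0)^2 .$$
The weight counts a cell's error again when it serves as a neighbor. As in [R], factor $\ell$ is *selected* if the variance of $m_\ell$ across cells exceeds $n^{-1}\sum_is_{i\ell}^2$.

## 3 Theoretical obstruction

Let $h_{ij}=\mu_{ij}e^{\xi^0_j}/(\mu_{ij}+e^{\xi^0_j})$ be the Fisher weights, and fix $\kappa\ge\max_{i,j,j'}h_{ij}/h_{ij'}$. We assume $A\operatorname{col}(X)\subseteq\operatorname{col}(X)$. This holds for every graph when $X$ is an intercept, and for the cross-batch graph below with batch dummies.

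**Theorem 1 (accurate rest points constrain the spectrum).** *There are events $\mathcal G_n$ of probability tending to one with the following property. Take any sequence of data sets in $\mathcal G_n$, graphs, and rest points with $\operatorname{err}\to0$.*

*(a) If $\varepsilon=\sqrt L\,G(\kappa)<1$, every eigenvalue $\zeta$ of $\Gamma=(M^{0\perp})^\top BM^{0\perp}/(np)$ satisfies*
$$(1-\varepsilon)\operatorname{dist}\big(\zeta,[0,\infty)\big)\le\varepsilon\operatorname{tr}\Gamma+o(1).$$

*(b) Suppose there are two true factors, with $X^\top W^0=0$ and $\alpha^0V=0$. Suppose the eigenvalues of $W^{0\top}W^0/n$ and $\alpha^0\alpha^{0\top}/p$ are bounded below, and the latter has condition number at most $\kappa_\alpha$. Write*
$$K=W^{0\top}BW^0/n=S+\omega J,$$
*where $S$ is symmetric with eigenvalues $\nu_+\ge\nu_-$. If at most two factors are selected, then $\liminf\nu_+>0$ and*
$$|\omega|\le\tfrac12(\nu_+-\nu_-)+G(\kappa\kappa_\alpha)\,\nu_++o(1).$$

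Part (a) allows any number of factors, including duplicated or cancelling ones. Part (b) allows any spread of the weights.

The reason is simplest for constant weights. Stationarity under changes of basis gives, to leading order, $m^\top Bm=D\,aa^\top$ with $D$ positive diagonal. Hence
$$(ma)^\top B(ma)=(a^\top Da)(a^\top a).$$
The right side is a product of positive semidefinite matrices, so its spectrum is nonnegative. The left side is fixed by the graph and the signal, whatever basis the fit chooses.

For symmetric $A$, the matrix $\Gamma$ is positive semidefinite and condition (a) is automatic. Any persistent asymmetry breaks it for some truth.

**Corollary 1 (every circulating graph has a bad truth).** *Let $X$ and $V$ be intercepts and $4\mid p$. Let $A$ and $W^0\in\mathbb R^{n\times2}$ be deterministic, with $W^0$ bounded, centered and $W^{0\top}W^0=nI$. Suppose $W^{0\top}AW^0/n$ tends to a non-symmetric matrix. For every $\lambda_g>0$ and $L\ge2$, there is a truth with scores $W^0$ and two factors of strength $\asymp np$ such that, for some $c>0$ and with probability tending to one, every rest point has $\operatorname{err}\ge c$.*

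## 4 Examples

### 4.1 Two batches: stationarity excludes the assumed fit

Take two batches of sizes $3n/4$ and $n/4$, each with four equally frequent cell types $k=0,\dots,3$. In the large batch, type $k$ has scores $u_0J^k(7,8)^\top$. In the small batch it has scores
$$u_0J^k(8,7)^\top\quad(\textit{twisted example})\qquad\text{or}\qquad1.05\,u_0J^k(7,8)^\top\quad(\textit{stretched example}).$$
The constant $u_0\le\sqrt{2/113}$ makes $W^{0\top}W^0=nI$.

The genes form four equal classes with loadings $(\pm\frac45,0)$ and $(0,\pm\frac35)$, so the two programs are disjoint. Set $\beta^0=\gamma^0=\xi^0=0$. Let $X$ hold an intercept and a batch dummy, and let $V=\mathbf 1$. All assumptions of [R] on the data hold (its Assumptions 1–3, 5⁺ and 6).

We use the default $\lambda_g=100$ and the cross-batch graph of [R, Eqs. (18)–(20)], which follows Polański et al. (2020). At its defaults, it centers $\log(1+Y)$ within batches and keeps 50 principal components. Each cell then takes its $\operatorname{round}(5/2)$ nearest neighbors in each batch.

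The comparison configuration $\tilde\phi$ of [R] has the true means, variances $(n+p)^{-1}$ on $\beta$ and the true factors, and scales matched to the loadings' second moments. Its other factors are collapsed, and it copies $q(\xi)$ from $\phi$. Assumption 4(i) of [R] states that $\mathcal L(\phi;Am)\ge\mathcal L(\tilde\phi;A\tilde m)$.

**Theorem 2 (no rest point meets the assumption).** *In either example, fix any $L\ge2$ and any boxes. For some $c>0$, with probability tending to one:*

*(a) every rest point that selects at most two factors has $\|\bar\eta-\eta^0\|^2\ge c\,np$;*

*(b) if $\chi>2/3$, every rest point has $\mathcal L(\phi;Am)\le\mathcal L(\tilde\phi;A\tilde m)-c\,n\log n$.*

Thus, at the default ceiling $L=20$, a trained point cannot be both stationary and covered by the guarantees of [R]. Every cell has the same number of cross-batch neighbors, so three times as many edges leave the large batch as enter it. The resulting forces do not cancel.

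### 4.2 Refitting: the signal stays and the basis moves

To see what happens instead, idealize the optimizer as exact while keeping the stop-gradient:
$$\phi^{(t+1)}\in\arg\max_{\phi\in\Phi}\mathcal L(\phi;Am^{(t)}),\qquad m^{(0)}=\tfrac34W^0 .$$
The iteration starts in the true basis. Let $T_t=W^{0\top}m^{(t)}/n$.

**Theorem 3 (rotation and inflation).** *Let $L=2$ and $r_{\max}\ge1$, and let the mean boxes exceed a constant depending only on $r_{\max}$ and $C_\eta$. With probability tending to one, for every choice of maximizers:*

*(a) uniformly over $t\ge1$, $\operatorname{err}(\phi^{(t)})=o(1)$, both factors are selected, $m^{(t)\perp}=W^0T_t+o(1)$ entrywise, and $\|a^{(t)\perp}-T_t^{-1}\alpha^0\|=o(\sqrt p)$;*

*(b) in the twisted example, each column of $T_t$ has length in $[0.7,0.8]$ and turns counterclockwise by between $0.009$ and $0.058$ radians in every round;*

*(c) in the stretched example, each column's length grows by a factor of at least $1.006$ per round until one exceeds $r_{\max}$.*

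The rows of $T_t^{-1}$ turn with the columns of $T_t$. In (b), one fitted factor therefore reads as the first program, then a mixture, then the second program, and so on without end.

**Proposition 1 (the stop-gradient is the cause).** *In the setting of Theorem 3, with probability tending to one, every maximizer of $\mathcal E(\phi)-\lambda_g\|(I-A)m\|^2$ lies strictly inside the mean boxes and has $\|\bar\eta-\eta^0\|^2=o(np)$.*

So the full gradient has a consistent rest point on the same data and graph.

## 5 Discussion

A penalty too weak to affect the fitted signal can still prevent the factors from settling. This matters for RIPPLE because its coordinates are read individually. Reconstruction error cannot detect the problem, since it vanishes in every round of Theorem 3. Differentiating through the neighbor mean removes the obstruction.

Two questions remain. (i) *Sufficiency*: which conditions guarantee a consistent rest point for a directed graph? (ii) *Real atlases*: how large is the effect under realistic batch imbalance? The matrix $m^\top Bm/n$ is computable from any fit, so the balance law of Lemma 3 can be checked directly.

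## A Theory

### A.1 Conventions

Constants $C,c>0$ may depend on all fixed quantities. Put $\sigma=e^\eta/(e^\eta+e^\xi)$ and $H=-\partial_\eta^2f=(y+e^\xi)\sigma(1-\sigma)$. Differentiation gives
$$|\partial_\eta f|+|\partial_\eta\partial_\xi f|+H+\|\nabla_{\eta,\xi} H\|\le C(y+e^\xi).\tag{1}$$
For bounded $\eta$ and all $\xi$, $|\partial_\xi f|\le C(1+y)$ [R, Lemma 2(v)].

We use two facts from Horn & Johnson (2012). By Kantorovich's inequality, if $D\succ0$ has condition number at most $\kappa$, the angle between $x$ and $Dx$ has tangent at most $G(\kappa)$. By the Bauer–Fike theorem, for symmetric $S$ every eigenvalue of $S+E$ lies within $\|E\|_{\rm op}$ of one of $S$.

**The event $\mathcal G_n$.** Let $E$ be either $\log(1+Y)-\mathbb E\log(1+Y)$, or $Y-\mu$ multiplied entrywise by $1$, $1-\sigma^0$ or $\sigma^0(1-\sigma^0)$. Its entries are independent and centered, with bounded moments of every order. Latała (2005) then gives $\mathbb E\|E\|_{\rm op}\le C(\sqrt n+\sqrt p)$. Markov's inequality, with high moments and a union bound for the rows, shows that with probability tending to one
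$$\|E\|_{\rm op}^2\le n\sqrt{\log n},\qquad\max_i\big(\|Y_{i\cdot}\|^2+\|E_{i\cdot}\|^2\big)\le Cp,\qquad\max_i|E_{i\cdot}v|\le p^{3/4}.\tag{2}$$
Here $v$ ranges over the finitely many deterministic, entrywise bounded vectors used below.

In the examples, a *group* is a cell type within a batch. Let $\hat P_{gj}$ and $P_{gj}$ be the empirical and true laws of gene $j$ in group $g$. We also require
$$\frac1p\sum_{j,g,y}(1+y)\,|\hat P_{gj}(y)-P_{gj}(y)|\le n^{-1/4}.\tag{3}$$
The left side has expectation $O(n^{-1/2})$, since the tails are geometric. Conditions (2) and (3) define $\mathcal G_n$.

All further arguments are deterministic along an arbitrary sequence of data sets in $\mathcal G_n$. Uniform statements follow by contradiction, so we pass to subsequences freely. In particular, with $R_\ell=\sum_j(a_{\ell j}^2+\tau_{\ell j}^2)$, we assume $R_\ell/p$ converges. Column $\ell$ is *strong* if the limit is positive and *weak* otherwise. A weak column contributes $o(\sqrt p)$ in norm to every row of $\bar\eta$.

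### A.2 Preliminary lemmas

**Lemma 1 (variances).** *Let $\phi$ be critical, and put $\hat F_{i\ell}=\sum_j\mathbb E_q[H_{ij}\alpha_{\ell j}^2]$.*

*(a) We have $s_{i\ell}^2=(1+\hat F_{i\ell})^{-1}\le(1+cR_\ell)^{-1}$ and $\tau_{\ell j}^2\|m_\ell\|^2\le C$. The variances of $\beta$ are $O(1/n)$, and $\lambda_\ell\ge c$ for strong $\ell$.*

*(b) If all strong columns have $\|m_\ell\|^2\ge cn$, then $\max_i\sum_j\operatorname{Var}_q\eta_{ij}=o(p)$.*

*(c) If also $\|\bar\eta-\eta^0\|^2=o(np)$ and $\sum_j\mathbb E_q(\xi_j-\xi_j^0)^2=o(p)$, then uniformly over bounded $u_i,v_j$,*
$$\sum_{i,j}u_iv_j(\mathbb E_qH_{ij}-h_{ij})=o(np).$$
*The same holds with $H$ evaluated at $\bar\eta$.*

*Proof.* (a) Under $q$, $(\eta_{ij},\xi_j)$ has bounded second moments. So $H_{ij}\ge c$ outside an event of probability $1/12$. A Gaussian $z$ has $\mathbb Ez^4\le3(\mathbb Ez^2)^2$, and Cauchy–Schwarz gives $\mathbb E_q[H_{ij}z^2]\ge\frac c2\mathbb E_qz^2$.

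The derivative of a Gaussian expectation in a variance is half the expected second derivative. Hence $2\,\partial\mathcal L/\partial s_{i\ell}^2=s_{i\ell}^{-2}-1-\hat F_{i\ell}$. This vanishes at a critical point because the cap is at least $1$. Lowering a variance is always feasible, so likewise $\tau_{\ell j}^{-2}\ge\sum_i\mathbb E_q[H_{ij}W_{i\ell}^2]\ge c\|m_\ell\|^2$. The same argument applies to $\beta$. Finally, the derivative in $\log\lambda_\ell$ is at least $R_\ell/\lambda_\ell^2-p-2$. So $\lambda_\ell$ is at its cap or $\lambda_\ell^2\ge R_\ell/(p+2)$.

(b) A strong column contributes $s_{i\ell}^2R_\ell+m_{i\ell}^2\sum_j\tau_{\ell j}^2=O(1)$. A weak column contributes $O(R_\ell)$, and $\beta$ contributes $O(p/n)$.

(c) By (1), (2) and Cauchy–Schwarz, evaluating $H$ at $(\eta^0,\xi^0)$ changes the sum by $o(np)$. There $H-h=(Y-\mu)\sigma^0(1-\sigma^0)$, whose operator norm is $o(\sqrt{np})$. ∎

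**Lemma 2 (two strong columns).** *Let the truth be as in Theorem 1(b). Suppose $\|\bar\eta-\eta^0\|^2=o(np)$ and at most two columns are strong. Then exactly two are. Restrict $m,a$ to them and put $\Delta=m^\perp a^\perp-M^{0\perp}$. For some $T$ with $T$ and $T^{-1}$ bounded,*
$$m^\perp=W^0T+\Delta(a^\perp)^+,\qquad\|(a^\perp)^+\|\le C/\sqrt p,\qquad\|a^\perp-T^{-1}\alpha^0\|=o(\sqrt p),$$
*where $+$ denotes the pseudoinverse. In particular $\|m_\ell^\perp\|^2\ge cn$.*

*Proof.* Since $\|\Delta\|=o(\sqrt{np})$, the second singular value of $m^\perp a^\perp$ is at least $c\sqrt{np}$. By the boxes, those of $m^\perp$ and $a^\perp$ are at least $c\sqrt n$ and $c\sqrt p$. Taking $T=\alpha^0(a^\perp)^+$ gives the first identity, and hence the bound on $T^{-1}$. Substituting it into $m^\perp a^\perp=W^0\alpha^0+\Delta$ gives the last estimate. ∎

**Lemma 3 (balance law).** *At a rest point, every strong column is selected. Suppose also that $\operatorname{err}\to0$. For strong $k$, put $D_k=\operatorname{diag}_j\big(n^{-1}\sum_is_{ik}^2h_{ij}\big)$ and $y_k=a_kD_k$. Then for strong $k,\ell$,*
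$$\tfrac1n\langle m_k^\perp,Bm_\ell^\perp\rangle=y_ka_\ell^\top+o(1),\qquad y_kV=o(1),\qquad y_ka_k^\top=1+o(1).\tag{4}$$
*The diagonal entries of $D_k$ are of order $1/p$, and their ratios are at most $\kappa$.*

*Proof. Step 1 (scaling).* Multiply $(m_\ell,s_{\cdot\ell})$ by $e^t$ and $(a_\ell,\tau_{\ell\cdot},\lambda_\ell)$ by $e^{-t}$. This is feasible for small $t>0$, and preserves $\mathrm{KL}_\alpha$ and the law of $\eta$. Criticality gives
$$\langle m_\ell,Bm_\ell\rangle\ge n-\sum_is_{i\ell}^2=n-o(n).$$
The entries of $Bm_\ell$ are bounded, so $\|m_\ell\|^2\ge cn$. Thus $\tau_{\ell j}^2=O(1/n)$.

*Step 2 (cell covariates).* Gaussian integration by parts gives
$$\mathbb E_q[(\alpha_{\ell j}-a_{\ell j})\partial_\eta f]=-\tau_{\ell j}^2\mathbb E_q[H_{ij}W_{i\ell}],\qquad\mathbb E_q[(W_{ik}-m_{ik})\partial_\eta f]=-s_{ik}^2\mathbb E_q[H_{ij}\alpha_{kj}].$$
Add $tX_{\cdot h}$ to $m_\ell$ and subtract $ta_\ell$ from $b_{h\cdot}$. This preserves $\bar\eta$, so it is feasible for both signs of $t$. The likelihood has derivative $O(p)$ by the first identity, as does $\mathrm{KL}_\beta$. Hence $X^\top Bm_\ell=O(p)$. Since $B$ preserves $\operatorname{col}(X)$,
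$$\langle m_k,Bm_\ell\rangle=\langle m_k^\perp,Bm_\ell^\perp\rangle+O(p).$$
With Step 1 this gives $\|m_\ell^\perp\|^2\ge cn$. As $s_{i\ell}^2=O(1/p)$, column $\ell$ is selected.

*Step 3 (change of basis).* Add $tm_k$ to $m_\ell$ and subtract $ta_\ell$ from $a_k$. For $k=\ell$, use $(e^tm_k,e^{-t}a_k)$ instead. Again $\bar\eta$ is preserved, and the vanishing derivative reads
$$\langle m_k,Bm_\ell\rangle=\sum_{i,j}s_{ik}^2a_{\ell j}\mathbb E_q[H_{ij}\alpha_{kj}]-\sum_{i,j}\tau_{\ell j}^2m_{ik}\mathbb E_q[H_{ij}W_{i\ell}]+\frac{a_ka_\ell^\top}{\lambda_k^2}.$$
The last two terms are $O(p)=o(n)$. In the first, replacing $\alpha_{kj}$ by $a_{kj}$ costs $O(\sqrt n)$. Lemma 1(c) with $u_i=ps_{ik}^2$ turns what remains into $ny_ka_\ell^\top+o(n)$.

Subtracting a multiple of a column of $V$ from $a_k$, and compensating in $\gamma$, gives $y_kV=o(1)$ in the same way. The same replacements in $n^{-1}\sum_is_{ik}^2\hat F_{ik}=1-o(1)$ give $y_ka_k^\top=1+o(1)$. The ratio bound and upper bound on $D_k$ follow from its definition. The lower bound then follows from $y_ka_k^\top\to1$. ∎

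### A.3 The spectral obstruction

*Proof of Theorem 1.* Restrict $m,a$ to the strong columns and put $\Delta=m^\perp a^\perp-M^{0\perp}$. The entries of $P_X$ are $O(1/n)$ and $\sum_ic_i=n$, so $\operatorname{err}\to0$ implies $\sum_i(1+c_i)\|\Delta_{i\cdot}\|^2=o(np)$. Jensen's inequality gives $\|A\Delta\|^2\le\sum_ic_i\|\Delta_{i\cdot}\|^2$. Therefore
$$\|\Delta\|+\|B\Delta\|=o(\sqrt{np}).\tag{5}$$

(a) Put $x_k=(a_k^\perp)^\top/\sqrt p$ and $z_k=\sqrt p\,y_k^\top$. These vectors are bounded, and with the rows of $M^{0\perp}$ they span a space of bounded dimension. Identify it isometrically with a fixed space and pass to limits. By (4) and (5),
$$\Gamma=\Big(\sum_kx_kz_k^\top\Big)\Sigma,\qquad\Sigma=\sum_kx_kx_k^\top,\qquad z_k^\top x_k=1 .$$
Kantorovich's inequality and $\|a_k^\perp\|\le\|a_k\|$ give $\|x_k\|\|z_k\|\le\sqrt{1+G(\kappa)^2}$. So $x_kz_k^\top=e_k(e_k+w_k)^\top$, where $e_k=x_k/\|x_k\|$ and $\|w_k\|\le G(\kappa)$.

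Thus $\Gamma$ has the eigenvalues of $S_0+E_0$, where
$$S_0=\sum_k\Sigma^{1/2}e_ke_k^\top\Sigma^{1/2}\succeq0,\qquad E_0=\sum_k\Sigma^{1/2}e_kw_k^\top\Sigma^{1/2}.$$
We have $\operatorname{tr}S_0\ge\sum_k\|x_k\|^2\ge\|\Sigma\|_{\rm op}$. By Cauchy–Schwarz, the nuclear norm of $E_0$ is at most
$$G(\kappa)\|\Sigma\|_{\rm op}^{1/2}\sqrt{L\operatorname{tr}S_0}\le\varepsilon\operatorname{tr}S_0 .$$
Hence $\operatorname{tr}\Gamma\ge(1-\varepsilon)\operatorname{tr}S_0$, while Bauer–Fike gives $\operatorname{dist}(\zeta,[0,\infty))\le\varepsilon\operatorname{tr}S_0$. This proves (a).

(b) By Lemma 3 at most two columns are strong, which is all we use about selection. Take $T$ from Lemma 2, and let $u_k^\top$ be the rows of $T^{-1}$. Put
$$Q_k=\alpha^0\big[D_k-D_kV(V^\top D_kV)^{-1}V^\top D_k\big]\alpha^{0\top}.$$
Then $u^\top Q_ku$ is the minimum over $d$ of the $D_k$-weighted squared norm of $\alpha^{0\top}u+Vd$. Since $\alpha^0V=0$, the condition number of $Q_k$ is at most $\kappa\kappa_\alpha$. The bracket annihilates $V$ and $y_kV=o(1)$, so $\alpha^0y_k^\top=Q_ku_k+o(1)$.

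Now (4) and (5) give $(T^\top KT)_{k\ell}=u_k^\top Q_ku_\ell+o(1)$. Equivalently,
$$KTT^\top=\sum_{k=1}^2u_k(Q_ku_k)^\top+o(1).$$
Taking traces gives $2+o(1)=\operatorname{tr}(KTT^\top)\le\nu_+\|T\|^2$, so $\liminf\nu_+>0$. Kantorovich's inequality, applied to each summand, gives
$$|\operatorname{tr}(J^\top KTT^\top)|\le G(\kappa\kappa_\alpha)\,\nu_+\|T\|^2+o(1).$$
The scalar part of $S$ contributes nothing to this trace, so the left side is at least $\big(|\omega|-\frac12(\nu_+-\nu_-)\big)\|T\|^2$. Divide by $\|T\|^2$. ∎

*Proof of Corollary 1.* The limit $K=S+\omega J$ has $\omega\ne0$. We find $F\succ0$ such that $KF$ has an eigenvalue outside $[0,\infty)$. If $\nu_-<0$, choose $F$ with $\operatorname{tr}KF<0$. Otherwise take $F=(S+tI)^{-1}$. With $P=(\nu_++t)(\nu_-+t)\ge t\nu_+$,
$$(\operatorname{tr}KF)^2-4\det KF=\frac{t^2(\nu_+-\nu_-)^2-4\omega^2P}{P^2},$$
which is negative for small $t>0$.

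Set $\beta^0=\gamma^0=\xi^0=0$ and $\alpha^0=\delta F^{1/2}O$, where $O$ has two orthogonal $\pm1$ rows with zero sums. The nonzero eigenvalues of $\Gamma$ tend to those of $\delta^2KF$. As $\delta\to0$ we may take $\kappa\to1$, so $\varepsilon\to0$. For a small fixed $\delta$, the inequality of Theorem 1(a) fails. ∎

### A.4 The two examples

In both examples $|\eta^0_{ij}|<\log3$, so $h_{ij}=\mathbb P(Y_{ij}\ge1)\in[\frac14,\frac34]$. We may take $\kappa=3$ and $\kappa_\alpha=16/9$, and $G(16/3)<1$.

**Lemma 4 (the graph).** *The matrix $A$ maps $\operatorname{col}(X)$ to constant vectors, $P_XAW^0=o(1)$ entrywise, and $W^{0\top}AW^0/n\to N$, where*
$$N=\tfrac{225}{226}I+\tfrac{15}{452}J\quad(\text{twisted}),\qquad N=\tfrac{1107}{1094}I\quad(\text{stretched}).$$

*Proof.* Each row of $A$ gives weight $\frac12$ to each batch, which proves the first claim. We show that all but $o(n)$ cells have only neighbors of their own type.

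*Step 1 (mean profiles).* Writing $Y$ as a Gamma mixture of Poisson variables gives
$$\tfrac{d}{d\eta}\mathbb E\log(1+Y)=\mathbb E\big[Y\log(1+1/Y);\,Y\ge1\big]\in[\tfrac16,1]\qquad(|\eta|\le\log3).$$
Let $\pi_g\in\mathbb R^p$ be the batch-centered mean of $\log(1+Y)$ in group $g$. Measure its $j$th entry in units of $u_0\|\alpha^0_{\cdot j}\|$. The two batch means agree in the twisted example and differ by at most $0.4$ in the stretched one.

Two groups of the same type therefore differ by at most $1$ in each gene, so their squared distance is at most $0.5\,pu_0^2$. Different types lie in different quadrants. They differ by at least $14/6-0.4>1.9$ throughout one program, so their squared distance is at least $1.9^2\cdot\frac9{50}\,pu_0^2>0.64\,pu_0^2$.

*Step 2 (noise).* The centered data are $\tilde Y=\bar Y+P_X^\perp E$, where $\bar Y$ has rows $\pi_g$ and rank at most $8$. By (2), centering changes each row of $E$ by $o(\sqrt p)$. Let $\Pi$ project onto the 50 leading principal directions. Then
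$$\|\bar Y(I-\Pi)\|_{\rm op}\le\|\tilde Y(I-\Pi)\|_{\rm op}+\|E\|_{\rm op}\le2\|E\|_{\rm op}.$$
Each group has at least $n/16$ cells, so $\|\pi_g(I-\Pi)\|=o(\sqrt p)$.

For cells $i\in g$ and $i'\in g'$ of different types, put $v=\pi_g-\pi_{g'}$. By (2), $\langle(\tilde Y_{i\cdot}-\tilde Y_{i'\cdot})\Pi,v\rangle=\|v\|^2+o(p)$. Their projected distance is thus at least $\|v\|-o(\sqrt p)$, uniformly over pairs. Conversely, $\|P_X^\perp E\Pi\|^2\le50\|E\|_{\rm op}^2=o(np)$, so all but $o(n)$ cells project within $o(\sqrt p)$ of their group's profile. Each such cell has, in each batch, order $n$ cells of its own type closer than every cell of another type.

*Step 3 (averaging).* For these cells the neighbor mean is the midpoint of their type's two score vectors. The midpoints sum to zero over types, which gives the second claim.

In the twisted example, $R=\frac{112}{113}I-\frac{15}{113}J$ carries the large batch to the small one. So $N=\frac38(I+R^\top)+\frac18(I+R)$. In the stretched example, $N=1.025\,(3+1.05)/(3+1.05^2)\,I$. ∎

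**Lemma 5 (accuracy).** *Let $\phi$ be critical for a target with bounded entries.*

*(a) If $\mathcal E(\phi)\ge\mathcal E(\tilde\phi)-o(n\log n)$, then $\|\bar\eta-\eta^0\|^2=o(np)$ and at most $2/\chi$ columns are strong.*

*(b) If $\|\bar\eta-\eta^0\|^2=o(np)$ and at most two columns are strong, then $\sum_j\mathbb E_q\xi_j^2=o(p)$.*

*(c) Under the hypotheses of (b), $\max_i\|\bar\eta_{i\cdot}-\eta^0_{i\cdot}\|^2=o(p)$. Hence $\operatorname{err}\to0$.*

*Proof.* (a) Put $\bar f(\eta)=\sum_{i,j}\mathbb E_{q(\xi)}f(Y_{ij};\eta_{ij},\xi_j)$. From [R] we use Lemma 3, items (L1)–(L5) in the proof of its Theorem 1 with two live factors, and Lemma 8. They state, respectively,
$$\mathcal E(\phi)\le\bar f(\bar\eta)-\mathrm{KL}_\xi-\mathrm{KL}_W,\qquad\mathcal E(\tilde\phi)\ge\bar f(\eta^0)-\mathrm{KL}_\xi-n\log n-O(n),$$
$$\bar f(\bar\eta)-\bar f(\eta^0)\le\langle E',\bar\eta-\eta^0\rangle-c\|\bar\eta-\eta^0\|^2,\qquad E'_{ij}=(Y_{ij}-\mu_{ij})\,\mathbb E_q\frac{e^{\xi_j}}{\mu_{ij}+e^{\xi_j}} .$$
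On each group, $E'$ is $Y-\mu$ times a diagonal contraction, so $\|E'\|_{\rm op}\le8\|Y-\mu\|_{\rm op}$. Since $\bar\eta-\eta^0$ has bounded rank, (2) gives
$$\mathrm{KL}_W+\tfrac c2\|\bar\eta-\eta^0\|^2\le(1+o(1))\,n\log n .$$
By Lemma 1(a), each strong column contributes at least $\frac n2\log p-O(n)$ to $\mathrm{KL}_W$. Both claims follow.

(b) Lemma 2 makes Lemma 1(b) available. Contracting $\xi_j$ to $(1-t)\xi_j$ is feasible and changes $\mathrm{KL}_\xi$ at a bounded rate. So $-\sum_i\mathbb E_q[\xi_j\partial_\xi f]\le C$ for each $j$. Average over $j$, replace $\eta$ by $\eta^0$ using (1), and replace the counts by their laws using (3). This gives
$$\frac1p\sum_j\mathbb E_q[-\xi_j\Psi_j(\xi_j)]\le o(1),\qquad\Psi_j(\xi)=\frac1n\sum_i\mathbb E_Y\partial_\xi f(Y_{ij};\eta_{ij}^0,\xi).$$
There are at most four functions $\Psi_j$. They are bounded, continuous and independent of $n$.

Up to a term affine in $y$, $\partial_\xi f$ equals
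$$e^\xi\int_0^1t^{e^\xi-1}\frac{1-t^y}{1-t}\,dt .$$
Under $\mathrm{NB}(\mu,\theta)$, $\mathbb Et^Y=(1+\mu(1-t)/\theta)^{-\theta}$ strictly decreases in $\theta$. So the expected score strictly increases in $\theta$, and it vanishes at $\theta=e^\xi$. The truth has $\theta=1$, hence $-\xi\Psi_j(\xi)>0$ for $\xi\ne0$.

The mean and standard deviation of $q(\xi_j)$ range over a set with compact closure. On that closure $\mathbb E_q[-\xi_j\Psi_j(\xi_j)]$ is continuous and vanishes only at $(0,0)$. The claim follows.

(c) Fix $i$. By averaging, its group contains a cell $i'$ with $\|\bar\eta_{i'\cdot}-\eta^0_{i'\cdot}\|^2=o(p)$. The objective is concave in $(m_{i\cdot},\gamma_{i\cdot})$, and the segment to $(m_{i'\cdot},\gamma_{i'\cdot})$ is feasible. So copying those values to cell $i$ cannot increase it.

The prior and penalty change by $O(1)$. By Lemma 1(b), part (b) and the derivative bounds, replacing $(\eta,\xi)$ by $(\bar\eta,0)$ changes the cell's likelihood by $o(p)$, before and after copying. With $v=\bar\eta_{i\cdot}-\eta^0_{i\cdot}$, strong concavity of $f$ on $[-C_\eta,C_\eta]$ then gives
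$$c\|v\|^2\le\sum_j(Y_{ij}-\mu_{ij})(1-\sigma^0_{ij})v_j+o(p).$$
Up to $o(\sqrt p)$ in norm, $v=\bar\eta_{i\cdot}-\bar\eta_{i'\cdot}$. By Lemma 2, it is therefore within $o(\sqrt p)$ of a bounded combination of $\alpha^0_1,\alpha_2^0,\mathbf 1^\top$. By (2), the right side is $o(p)$ uniformly in $i$. ∎

*Proof of Theorem 2.* By Lemma 4, $K\to201I-200N$. This limit is $\frac{213}{113}I-\frac{750}{113}J$ in the twisted example and $-\frac{753}{547}I$ in the stretched one. Each violates the conclusion of Theorem 1(b). So no sequence of rest points has $\operatorname{err}\to0$ and at most two strong columns.

If (a) failed, Lemmas 3 and 5(b,c) would produce such a sequence. If (b) failed, Lemma 5 would produce one, because the penalty is $O(n)$ on $\Phi$ and $2/\chi<3$. ∎

### A.5 The motion of the basis

Let $L=2$, and let $\phi$ maximize $\mathcal E-\operatorname{Pen}(m)$, where $\operatorname{Pen}$ is continuous and $0\le\operatorname{Pen}\le Cn$. A maximizer exists by the compactness argument of [R, Lemma 4]. Lemmas 1 and 5(a,b) vary only variances, scales and dispersions, so they apply to any such penalty.

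Put $T=W^{0\top}m/n$, $m^\circ=m^\perp T^{-1}$ and $a^\circ=Ta^\perp$. By Lemma 2, $\|m^\circ-W^0\|=o(\sqrt n)$ and $\|a^\circ-\alpha^0\|=o(\sqrt p)$. Consider the factorizations
$$m'=m^\circ T'+U',\qquad a'=T'^{-1}a^\circ+d'\mathbf 1^\top,$$
where the columns of $U'$ lie in $\operatorname{col}(X)$. They include $(m,a)$. With $F_i(v)=\sum_jh_{ij}v_j^2$, define
$$\Omega(m,a)=\frac1n\Big[\tfrac12\|m\|^2+\operatorname{Pen}(m)+\tfrac12\sum_{i,\ell}\log\frac{F_i(a_\ell)}p\Big].$$

**Lemma 6 (comparison of bases).** *Let the entries of $T',T'^{-1},U',d'$ be bounded by $C_1$. If the mean boxes exceed a constant depending only on $C_1$ and $C_\eta$, then $\Omega(m,a)\le\Omega(m',a')+o(1)$.*

*Proof.* We have $a^\circ=W^{0\top}\bar\eta P_V^\perp/n$ and $m^\circ=P_X^\perp\bar\eta P_V^\perp(a^\circ)^+$. Their entries are thus bounded in terms of $C_\eta$ alone. Since $P_X^\perp(\bar\eta-m'a')P_V^\perp=0$, there are unique $b',\gamma'$ with
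$$Xb'+\gamma'\mathbf 1^\top=\bar\eta-m'a',\qquad b'\mathbf 1=0 .$$
They are obtained by row and batch averaging, so they are bounded in terms of $C_1$ and $C_\eta$. Complete these means with $s_{i\ell}'^2=(1+F_i(a'_\ell))^{-1}$, variances $1/n$ for $\alpha$ and $\beta$, unit scales, and the fitted $q(\xi)$. The result $\phi'$ is feasible and has the same $\bar\eta$.

In both configurations, $\eta_{ij}-\bar\eta_{ij}$ is centered, with variance $\sum_\ell s_{i\ell}^2a_{\ell j}^2+O(1/n)$ and third absolute moment $O(p^{-3/2})$. By Taylor's formula, (1) and Lemma 1(c), the expected log-likelihood is
$$\bar f(\bar\eta)-\tfrac12\sum_{i,\ell}s_{i\ell}^2F_i(a_\ell)+o(n).$$
Combine this with $\mathrm{KL}_W$ using $s^2(1+F)-1-\log s^2\ge\log(1+F)$, which is an equality at $\phi'$. Here $F\asymp p$, so $\log(1+F)=\log F+o(1)$. The term $\mathrm{KL}_\xi$ is common to both. The remaining costs are nonnegative at $\phi$ and $O(p\log n)=o(n)$ at $\phi'$. Maximality gives the claim. ∎

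**The reduced objective.** For $u\ne0$ define
$$g(u)=\min_d\frac1{2n}\sum_i\log\frac{F_i(u^\top\alpha^0+d\mathbf 1^\top)}p .$$
This function does not depend on $n$ or $p$. It satisfies $g(tu)=g(u)+\log|t|$, and the minimizing $d$ is $O(\|u\|)$.

On the unit circle, $g$ is $1$-Lipschitz in the angle. To see this, let $v=u^\top\alpha^0+d\mathbf 1^\top$ attain $g(u)$, and put $D=n^{-1}\sum_i\operatorname{diag}(h_{i\cdot})/F_i(v)$. Build $Q$ from $D$ as in the proof of Theorem 1(b). Its condition number is at most $16/3$, and $u^\top Qu\le1$. Jensen's inequality gives
$$g(u')-g(u)\le\tfrac12\log(u'^\top Qu')\le\tfrac12\log\frac{u'^\top Qu'}{u^\top Qu}.$$
The angular derivative of the last expression is at most $G(16/3)<1$ in absolute value.

Let the columns of $T'$ have lengths $r'_\ell$ and angles $\vartheta'_\ell$, and put $\psi'=\vartheta_2'-\vartheta_1'$. Use unprimed letters for another matrix $T$. Row $\ell$ of $T'^{-1}$ has length $1/(r'_\ell|\sin\psi'|)$ and is perpendicular to the other column. Summing $g$ over the two rows gives the last two terms of
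$$\mathcal J(T';T)=\tfrac{201}2\big\|T'-\tfrac{200}{201}NT\big\|^2-2\log|\sin\psi'|+\sum_\ell\big[\tilde g(\vartheta_\ell')-\log r_\ell'\big],$$
where $\tilde g(\vartheta)=g(-\sin\vartheta,\cos\vartheta)$ is $1$-Lipschitz. The function $\mathcal J$ diverges at infinity and at singular matrices, so it has minimizers.

**Lemma 7 (one round in the plane).** *Let $N$ be $\rho$ times the rotation by $\vartheta_0$, with $\rho\ge0.996$. Suppose $r_\ell\ge0.7$, $0<\psi<\pi$ and $|\cot\psi|\le0.6$. Every minimizer $T'$ of $\mathcal J(\cdot\,;T)$ has $0<\psi'<\pi$ and $|\cot\psi'|<0.6$. Moreover $\Delta_\ell=\vartheta_\ell'-\vartheta_\ell-\vartheta_0\in[-\pi,\pi]$ satisfies*
$$|\Delta_\ell|<0.024,\qquad201r_\ell'-1/r_\ell'=200\rho\,r_\ell\cos\Delta_\ell .\tag{6}$$

*Proof.* The columns of $T^*=\frac{200}{201}NT$ have lengths $r_\ell^*>0.69$. Let $\delta_\ell$ be the distance between the $\ell$th columns of $T'$ and $T^*$. Then $\log(r_\ell'/r_\ell^*)\le\delta_\ell/r_\ell^*$ and $|\Delta_\ell|\le\pi\delta_\ell/r_\ell^*$. Since $-2\log\sin\psi\le\log1.36$, comparison with $T^*$ gives
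$$\sum_\ell\big(100.5\,\delta_\ell^2-6.01\,\delta_\ell\big)<0.31 .$$
Each summand exceeds $-0.09$, so each is below $0.40$. Hence $\delta_\ell<0.1$ and $|\Delta_\ell|<0.15$. In particular $\psi'=\psi+\Delta_2-\Delta_1\in(0,\pi)$.

The radial first-order condition is the equation in (6). It gives $r_\ell'>r_\ell^*\cos\Delta_\ell>0.68$, so $k_\ell:=200\rho r_\ell r_\ell'>94$. Since $\tilde g$ is $1$-Lipschitz, the angular conditions give
$$|k_1\sin\Delta_1+2\cot\psi'|\le1,\qquad|k_2\sin\Delta_2-2\cot\psi'|\le1 .$$
If $\cot\psi'\ge0.6$, then $\Delta_2>0>\Delta_1$. This forces $\cot\psi'<\cot\psi\le0.6$, a contradiction. The case $\cot\psi'\le-0.6$ is symmetric. So $|\sin\Delta_\ell|<2.2/94$, and $|\Delta_\ell|<0.024$. ∎

*Proof of Theorem 3.* Every target has entries in the score box, so Lemmas 5 and 2 apply along any sequence of rounds. With Lemma 1(a), this proves (a).

Let $U_t=P_Xm^{(t)}$. We prove (b) and (c) by induction, together with the statement that $T_t$ meets the hypotheses of Lemma 7 and $U_t$ has entries in $[-1,1]$. This holds at $t=0$. Suppose that, along a sequence of data sets, the step from $t=t(n)$ to $t+1$ is the first to fail. Pass to limits $T_t\to T$ and $T_{t+1}\to T'$, which are invertible by Lemma 2.

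The approximation in (a) is entrywise, so it survives multiplication by $A$. For $Z=Am^{(t)}$, Lemma 4 gives $W^{0\top}Z/n\to NT$ and $P_XZ=AU_t+o(1)$. Complete the square and use $X^\top W^0=0$. Up to a common additive constant and $o(1)$, the minimum of $\Omega$ over $d'$ at any bounded pair $(T'',U')$ with bounded $T''^{-1}$ is
$$\mathcal J(T'';T)+\tfrac{201}{2n}\big\|U'-\tfrac{200}{201}AU_t\big\|^2 .$$
By Lemma 7, its minimizers are bounded in terms of $r_{\max}$ as Lemma 6 requires. So $T'$ minimizes $\mathcal J(\cdot\,;T)$. Also $U_{t+1}=\frac{200}{201}AU_t+o(1)$ entrywise, because both sides are constant on batches. This preserves the bound on $U$, and Lemma 7 preserves the bound on $\psi$.

In the twisted example, $\tan\vartheta_0=1/30$ and $200\rho=199.225\ldots$. Each column turns by $\vartheta_0+\Delta_\ell\in(0.009,0.058)$. For $r_\ell\in[0.7,0.8]$, the right side of (6) lies in $[139.4,159.4]$. The left side increases in $r_\ell'$, is below $139.3$ at $0.7$, and is above $159.5$ at $0.8$. So $r_\ell'\in(0.7,0.8)$.

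In the stretched example, (6) gives
$$r_\ell'/r_\ell>\tfrac{200}{201}\cdot\tfrac{1107}{1094}\cos(0.024)>1.006 .$$
All these inequalities are strict, so they hold for $T_{t+1}$ when $n$ is large. This contradicts the choice of $t$. ∎

*Proof of Proposition 1.* Consistency is Lemma 5(a). Apply Lemma 6 with $T'=I$, $U'=0$ and $d'=0$. It bounds $\Omega(m,a)$ above in terms of $C_\eta$ alone. Write $(T,U,d)$ for the coordinates of the maximizer and $u_\ell^\top$ for the rows of $T^{-1}$. The penalty is nonnegative, so for an absolute $c>0$,
$$\Omega(m,a)\ge\tfrac12\|T\|^2+\tfrac1{2n}\|U\|^2+\tfrac12\sum_\ell\log\big[c(\|u_\ell\|^2+d_\ell^2)\big]-o(1).$$
Since $\|u_\ell\|\ge1/\|T\|$, the entries of $T,T^{-1},U,d$ are bounded in terms of $C_\eta$ alone. The same then holds for $m$, $a$ and the pair $(b',\gamma')$ that Lemma 6 constructs for them.

Finally $b=b'+e\mathbf 1^\top$ for some vector $e$. Replacing $(b,\gamma)$ by $(b',\gamma')$ preserves the law of $\eta$ and lowers $\|b\|^2$ by $p\|e\|^2$. Maximality forces $e=0$. All means therefore lie strictly inside sufficiently large boxes. ∎

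### A.6 Scope: limits of the results

(i) *The optimizer.* As in the theory of [R], expectations are exact, designs are fixed, and the optional random batch effect is absent. Theorems 1 and 2 concern stationary points, however they are reached. Theorem 3 concerns exact refitting with $L=2$, and does not describe minibatch AdamW.

(ii) *Unbounded fits.* Stationary points whose entries grow with $n$ lie outside every fixed box. They are covered neither here nor in [R].

(iii) *The benchmarks.* Theorem 1 gives necessary conditions only. We do not claim that they fail for RIPPLE's default within-sample graph or on its reported data sets.
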